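\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\Reg}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\lo}{\mathsf{lo}}
\DeclareMathOperator{\Post}{Post}

\title{A Square-Root Barrier for Cumulative Regret\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative regret of a learner compares its reward with that of an optimal
policy driven by the same noise. Sayedana, Caines, and Mahajan showed that
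$\tilde O(\sqrt T)$ bounds on the usual regret carry over to this quantity. We
study when their rate can be improved if the noise is seen only through
feedback. First, we prove that a learner which loses track of the optimal
policy's \emph{phase}, even once, suffers cumulative regret of order $\sqrt T$.
Second, we prove a gap theorem. For every finite family of finite Markov
Decision Processes (MDPs) with solvable optimality equations, and for arbitrary
feedback, the minimax mean absolute cumulative regret is $O(\log T)$,
$\Theta(\sqrt T)$, or $\Theta(T)$. Thus any improvement on the square root, even
along a subsequence and only in probability, yields a logarithmic bound. The
square root is unavoidable in a two-state example whose expected regret is at
most one. In a four-state inventory problem with censored demand, the optimal
cumulative regret is $(\frac13+o(1))\log_2T$ when the horizon is known and of
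order $\sqrt T$ when it is not.

\medskip\noindent
\textbf{Keywords:} Cumulative Regret, Lower Bounds, Markov Decision Processes,
Exogenous Noise, Censored Demand
\end{abstract}

\section{Introduction}

A learning agent in a Markov Decision Process (MDP) is usually judged against
the optimal long-run average reward. When the dynamics are driven by exogenous
noise, such as the demand in an inventory system, there is a second natural
benchmark: the reward that an optimal policy would have collected on the noise
that actually occurred. Following \citet{SCM}, we call the two shortfalls
\emph{interim regret} and \emph{cumulative regret}. Their concentration
inequalities show that the two differ by $O(\sqrt T)$ with high probability and
by $O(\sqrt{T\log\log T})$ almost surely. An $\tilde O(\sqrt T)$ bound on either
regret therefore holds for both.

Their central limit theorem shows that the difference is in general of order
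$\sqrt T$. It does not show that the cumulative regret must be this large. The
noise is shared, the optimal policy has cumulative regret zero, and the expected
regret on a fixed model can be made logarithmic. One might therefore suspect
that the square root comes only from the detour through interim regret. Three
lines of work bear on this question.

\textbf{Regret in MDPs.} Logarithmic expected regret was obtained for finite
families of controlled chains by \citet{ATA}, for general parameter sets by
\citet{GL}, and with the optimal constant for communicating MDPs by
\citet{Boone}. For worst-case and variance-dependent bounds, see \citet{JOA} and
\citet{ZZC}. Regret against the realized reward of a policy appears in
\citet{TM} and \citet{Politex}, with upper bounds of order at least $\sqrt T$.

\textbf{Exogenous noise.} \citet{MSR} exploit exogenous dynamics to reduce
expected regret, and \citet{BM} quantify the expected cost of censored demand.
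Expected regret does not depend on how the trajectories of different policies
are coupled, whereas cumulative regret does. For a single Markov chain, whether
trajectories driven by common noise merge is studied by \citet{GH}.

\textbf{Finite families of models.} \citet{RS} and \citet{CDRS} characterize
when one strategy can meet a parity objective in each of finitely many MDPs,
either with probability one or with probability arbitrarily close to one. In
online learning, \citet{BFPRS} classify finite partial monitoring games by their
minimax expected regret.

\textbf{Our Work.} We group the states into \emph{phases}. Two states share a
phase if the optimal policy, started from each and run on common noise, earns
nearly the same reward. A learner that cannot identify the current phase of the
optimal policy pays $\sqrt T$, however well it later learns the model. From this
lower bound we derive a classification of finite families in which no rate lies
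strictly between $\log T$ and $\sqrt T$.

\textbf{Comparison.} Lower bounds on expected regret also bound cumulative
regret, but for a fixed learnable finite family they give at most $\log T$. The
usual $\sqrt T$ lower bounds use models that change with $T$. Our examples keep
the models fixed and have bounded expected regret. We know of no earlier lower
bound of this kind, and of no earlier classification for cumulative regret.

\textbf{Proof Approach.} We start from the martingale decomposition used by
\citet{SCM}. The lower bound changes a single noise value that the learner
cannot see. The classification reduces the problem, in which the state of the
optimal policy is hidden, to a finite family of fully observed control problems.
Their analysis uses sets of surviving models, an idea we take from \citet{RS}
and \citet{CDRS}. The difference we find between known and unknown horizons
parallels their distinction between limit-sure and almost-sure winning.

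\subsection{Contributions}
\begin{enumerate}
\item We prove non-asymptotic and iterated-logarithm lower bounds on the
cumulative regret of any learner in any model, in terms of the probability of
losing the phase (Theorem~\ref{thm:lower}).
\item We show that the optimal cumulative regret of a finite family is
$O(\log T)$, $\Theta(\sqrt T)$, or $\Theta(T)$, both for known and for unknown
horizons (Theorems~\ref{thm:known} and~\ref{thm:unknown}). We assume neither
mixing nor uniqueness of optimal actions.
\item We show that the rate of \citet{SCM} cannot be improved in general
(Proposition~\ref{prop:two}). In inventory control, whether it can be improved
may depend on knowing the horizon (Theorem~\ref{thm:inventory}).
\end{enumerate}

\subsection{Organization}
Sec.~\ref{sec:model} sets up the problem, Sec.~\ref{sec:main} states the general
results, and Sec.~\ref{sec:examples} gives the examples.
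Sec.~\ref{sec:conclusion} concludes. App.~\ref{app:background} lists the
standard facts we use, and Apps.~\ref{app:lower}--\ref{app:examples} contain the
proofs.

\subsection{Notation}
We write $W_{0:t}$ for $(W_0,\dots,W_t)$ and $x^+$ for $\max\{x,0\}$. The letters
$c$ and $C$ denote positive constants that may change from line to line. They
depend on the system and the family of models, but not on $T$ and, unless stated
otherwise, not on the learner.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
Let $\mathcal S,\mathcal A,\mathcal W,\mathcal Y$ be finite sets of states,
actions, noise values, and observations. The system starts at a fixed state
$S_0=s_0$. Action $A_t$ earns the real reward $r(S_t,A_t,W_t)$ and produces
\[
S_{t+1}=F(S_t,A_t,W_t),\qquad Y_t=\phi(S_t,A_t,W_t).
\]
We assume that $(S_t,A_t,Y_t)$ determines $S_{t+1}$. The choice $\phi=F$ is the
standard feedback, in which only states are seen. Other choices reveal the
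reward, part of the noise, or all of it.

A \emph{model} $\theta$ is a distribution $q_\theta$ on $\mathcal W$. Under
$\PR_\theta$, the variables $W_0,W_1,\dots$ are independent with law $q_\theta$.
The true model belongs to a known finite family $\Theta$. This covers dynamics
and rewards that depend on $\theta$, since $\theta$ can be made a hidden
coordinate of the noise. Let $q_{\min}$ be the least positive value of
$q_\theta(w)$.

\subsection{The Planning Setup}
\begin{assumption}\label{ass}
For each $\theta\in\Theta$ there are $J_\theta\in\mathbb R$ and
$V_\theta\colon\mathcal S\to\mathbb R$ such that
\begin{equation}\label{eq:aroe}
J_\theta+V_\theta(s)=\max_{a\in\mathcal A}
\E_\theta\big[r(s,a,W_0)+V_\theta(F(s,a,W_0))\big],\qquad s\in\mathcal S.
\end{equation}
\end{assumption}
This assumption is in force throughout. It holds for all weakly communicating
models \citep{Puterman}. For each $\theta$, fix a solution and a policy
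$\pi_\theta\colon\mathcal S\to\mathcal A$ that attains the maximum. Put
$f_\theta(x,w)=F(x,\pi_\theta(x),w)$. The \emph{benchmark} in model $\theta$ is
the trajectory $X_0=s_0$, $X_{t+1}=f_\theta(X_t,W_t)$.

\subsection{The Learning Setup}
A \emph{learner} $\mu$ chooses $A_t$ as a function of its history
$H_t=(A_{0:t-1},Y_{0:t-1})$ and a private random seed $U$ that is independent of
the noise. It does not see the benchmark. Its cumulative regret in model $\theta$
is
\[
\Reg^\mu_T=\sum_{t<T}r(X_t,\pi_\theta(X_t),W_t)-\sum_{t<T}r(S_t,A_t,W_t).
\]
We call $\E_\theta\Reg^\mu_T$ the \emph{expected regret}, and define the minimax
cumulative regret by
\[
\rho_T=\inf_\mu\,\max_{\theta\in\Theta}\,\E_\theta\big|\Reg^\mu_T\big|.
\]
In this infimum the learner may depend on $T$. The expected regret is at least
$-C$ by \eqref{eq:decomp} below. Replacing $|\Reg^\mu_T|$ by $(\Reg^\mu_T)^+$
therefore changes $\rho_T$ by at most a factor of two and an additive constant.

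\section{Main Results}\label{sec:main}

\subsection{Structural Definitions}
Fix a model $\theta$. Let $D_n(x,x')$ be the reward of $\pi_\theta$ over $n$
steps from $x$, minus its reward over $n$ steps from $x'$, on the same noise.

\begin{definition}[Phases]
Write $x\sim x'$ if $\sup_n\E_\theta|D_n(x,x')|<\infty$. By the triangle
inequality this is an equivalence relation. Its classes are the \emph{phases} of
$\theta$.
\end{definition}

States whose trajectories merge almost surely share a phase, but merging is not
required.

\begin{lemma}\label{lem:phase}
The phases have the following properties.
\begin{enumerate}
\item If $x\sim x'$ and $q_\theta(w)>0$, then $f_\theta(x,w)\sim f_\theta(x',w)$.
\item If $x\not\sim x'$, then $\PR_\theta(|D_n(x,x')|\ge c\sqrt n)\ge c$ for all
$n\ge C$, and
\[
\PR_\theta\Big(\limsup_{n\to\infty}
\frac{|D_n(x,x')|}{\sqrt{n\log\log n}}\ge c\Big)\ge c.
\]
\end{enumerate}
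\end{lemma}
See App.~\ref{app:phase} for the proof. For $B\subseteq\mathcal S$, let
\[
\Post_\theta(B;s,a,y)=
\{f_\theta(x,w): x\in B,\ q_\theta(w)>0,\ \phi(s,a,w)=y\}.
\]
These are the states to which the benchmark may have moved from $B$, given what
the learner saw.

\begin{definition}[Loss time]
Let $\Phi_0$ be the phase of $s_0$. If $\Post_\theta(\Phi_t;S_t,A_t,Y_t)$ is a
nonempty subset of a phase, let $\Phi_{t+1}$ be that phase. Otherwise stop and
set $\tau_\theta=t+1$. If the recursion never stops, set $\tau_\theta=\infty$.
\end{definition}

Under $\PR_\theta$ we have $X_t\in\Phi_t$ for $t<\tau_\theta$, so the sets in
this recursion are almost surely nonempty. Thus $\tau_\theta$ is the first time
at which the history fails to determine the phase of the benchmark, even for an
observer who knows $\theta$.

\subsection{A Lower Bound for Any Learner}
\begin{theorem}\label{thm:lower}
For every model $\theta$ and every learner $\mu$, the following hold.
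\begin{enumerate}
\item (Non-asymptotic bound) For all $T\ge C$,
\[
\PR_\theta\big(|\Reg^\mu_T|\ge c\sqrt T\big)\ge c\,\PR_\theta(\tau_\theta\le T/2).
\]
\item (Iterated logarithm)
\[
\PR_\theta\Big(\limsup_{T\to\infty}\frac{|\Reg^\mu_T|}{\sqrt{T\log\log T}}\ge c\Big)
\ge c\,\PR_\theta(\tau_\theta<\infty).
\]
\end{enumerate}
\end{theorem}
See App.~\ref{app:thmlower} for the proof. Both orders match the upper bounds of
\citet{SCM} on the difference between the two regrets. The constants depend only
on the system and on $\theta$, so this theorem applies to infinite families as
well.

\subsection{Classification for a Known Horizon}
\begin{theorem}\label{thm:known}
For every finite family $\Theta$, exactly one of the following holds.
\begin{enumerate}
\item $\rho_T=O(\log T)$.
\item $\rho_T=\Theta(\sqrt T)$. In this case the expected regret can be made
$O(\log T)$ in all models simultaneously, but for all $T\ge C$ and every learner
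$\mu$,
\begin{equation}\label{eq:barrier}
\max_{\theta}\PR_\theta\big(\Reg^\mu_T\ge c\sqrt T\big)\ge c.
\end{equation}
\item $\rho_T=\Theta(T)$. In this case the minimax expected regret is also
$\Theta(T)$.
\end{enumerate}
\end{theorem}
See App.~\ref{app:class} for the proof. The third case is excluded whenever
sublinear expected regret is possible, for example for communicating models with
observed rewards \citep{JOA}. For such families, the square-root guarantee either
has the exact order or can be replaced by a logarithm. The proof also gives a
finite procedure that decides which case holds (Remark~\ref{rem:decide}).

\subsection{Classification for an Unknown Horizon}
We now require a single learner to serve all horizons.
\begin{theorem}\label{thm:unknown}
For every finite family $\Theta$, exactly one of the following holds.
\begin{enumerate}
\item Some learner has $\max_\theta\E_\theta|\Reg^\mu_T|=O(\log T)$.
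\item Some learner has $\max_\theta\E_\theta|\Reg^\mu_T|=O(\sqrt T)$, and every
learner satisfies \eqref{eq:barrier} for all large $T$, with a constant $c$ that
may depend on the learner.
\item Every learner has $\liminf_{T}\max_\theta\E_\theta\Reg^\mu_T/T>0$.
\end{enumerate}
\end{theorem}
See App.~\ref{app:class} for the proof. A family can fall into different cases in
the two theorems, as Sec.~\ref{sec:inventory} shows.

\section{Examples}\label{sec:examples}

\subsection{Two States and Two Actions}
Let $\mathcal S=\{0,1\}$, $s_0=0$, and $\mathcal A=\Theta=\{1,2\}$. The reward
equals the current state, and only states are observed. In model $\theta$, action
$\theta$ adds a fair noise bit to the state modulo two, and the other action
moves the state to $0$. Both models are unichain and communicating.

\begin{proposition}\label{prop:two}
In this family, some learner has expected regret at most $1$ in both models at
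every horizon, and yet $\rho_T=\Theta(\sqrt T)$.
\end{proposition}
\begin{proof}
Equation~\eqref{eq:aroe} holds with $J_\theta=\frac12$, $V_\theta(s)=s$, and
$\pi_\theta\equiv\theta$. Alternate the actions until state $1$ appears, and then
keep the action that produced it. This uses the wrong action at most twice in
expectation, and each use lowers the expected reward by at most $\frac12$.

The difference $D_n(1,0)$ is one plus a simple random walk with $n-1$ steps, so
$0\not\sim1$. Every learner has $\PR_\theta(A_0\ne\theta)\ge\frac12$ for some
$\theta$. On that event the first noise bit is not seen, and $\tau_\theta=1$.
Theorems~\ref{thm:lower} and~\ref{thm:known} now give $\rho_T=\Theta(\sqrt T)$.
\end{proof}

\subsection{Inventory Control with Censored Demand}\label{sec:inventory}
Inventory control is the application by which \citet{SCM} motivate cumulative
regret. We use a small model with batch ordering \citep{Veinott} and lost sales.
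The stock is $s\in\{0,1,2,3\}$, with $s_0=0$. When $s\le1$, the learner may order
one batch of two units, which arrives at once. When $s\ge2$, the action has no
effect. Let $k$ be the stock after ordering and $w\in\{0,1,2\}$ the demand. Then
\[
F=(k-w)^+,\qquad \phi=\min\{k,w\},\qquad r=7\min\{k,w\}-(k-w)^+ .
\]
Thus the learner sees its sales, earns $7$ per unit sold, and pays $1$ per unit
left over. The demand law on $\{0,1,2\}$ is either
$q_\hi=(\frac14,\frac14,\frac12)$ or $q_\lo=(\frac12,\frac14,\frac14)$.

\begin{theorem}\label{thm:inventory}
In this inventory problem the following hold.
\begin{enumerate}
\item Some learner has expected regret at most $C$ in both models at every
horizon.
\item (Unknown horizon) Every learner with $\E_\lo\Reg^\mu_T=o(T)$ has
$\liminf_T\E_\hi|\Reg^\mu_T|/\sqrt T>0$.
\item (Known horizon) $\rho_T=(\frac13+o(1))\log_2T$.
\end{enumerate}
\end{theorem}
See App.~\ref{app:examples} for the proof. Under high demand the optimal policy
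never loses a sale, and its phase is the parity of its stock. One censored demand
hides that parity for good. Under low demand it is optimal to risk such
censoring. A learner that knows $T$ can postpone the risk until its error
probability is $T^{-1/2}$. A learner that does not know $T$ must accept some fixed
positive error probability.

\begin{remark}
In bandit problems, logarithmic expected regret for known horizons transfers to
unknown horizons by restarting \citep{BK}. Theorem~\ref{thm:inventory} shows that
no such conversion exists for cumulative regret in MDPs.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The square-root bound on cumulative regret that follows from reward concentration
is optimal for some fixed problems with bounded expected regret. For a finite
family, whenever the bound can be improved at all, it can be improved to a
logarithm. In a simple inventory problem, that improvement requires knowing the
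horizon. We have not classified the rates below $\log T$ or the rates of infinite
families. We have also not optimized the constants in the logarithmic bounds,
which come from a control problem of exponential size.

\appendix

\section{Background on Martingales and MDPs}\label{app:background}
Let $M$ be a martingale with $M_0=0$, increments bounded by $b$, and predictable
quadratic variation $\langle M\rangle$. We use four standard facts.
\begin{enumerate}
\item[(F1)] $\E M_n^2=\E\langle M\rangle_n\le b^2n$ and $\E M_n^4\le16b^4n^2$. The
second bound follows by integrating the Azuma--Hoeffding inequality.
\item[(F2)] Almost surely on $\{\langle M\rangle_n\to\infty\}$, we have
$\limsup_n M_n/\sqrt{2\langle M\rangle_n\log\log\langle M\rangle_n}=1$
\citep[Prop.~VII-2-7]{Neveu}.
\item[(F3)] A nonnegative supermartingale that starts at $1$ ever reaches level
$x>0$ with probability at most $1/x$ (Ville's inequality).
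\item[(F4)] In a finite MDP with costs, there is a stationary deterministic
policy whose long-run average cost from each state equals the limit of the
optimal $T$-step cost divided by $T$ \citep[Ch.~9]{Puterman}.
\end{enumerate}

\section{Proof of the Lower Bound}\label{app:lower}
When one model is fixed, we drop the subscript $\theta$. Let
$\mathcal F_t=\sigma(U,W_{0:t-1})$, so that $S_t$, $A_t$, and $X_t$ are
$\mathcal F_t$-measurable.

\subsection{Martingale Decomposition}
Let $Q(s,a)$ be the expectation in \eqref{eq:aroe}, and define
\[
\Delta(s,a)=J+V(s)-Q(s,a)\ge0,\qquad
m(s,a,w)=r(s,a,w)+V(F(s,a,w))-Q(s,a).
\]
Put $m^*(x,w)=m(x,\pi(x),w)$. Then $\E\, m(s,a,W_0)=0$ and
\begin{equation}\label{eq:step}
r(s,a,w)=J+V(s)-V(F(s,a,w))-\Delta(s,a)+m(s,a,w).
\end{equation}
Summing \eqref{eq:step} along both trajectories gives
\begin{equation}\label{eq:decomp}
\Reg^\mu_T=G_T+N_T+V(S_T)-V(X_T),
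\end{equation}
where
\[
G_T=\sum_{t<T}\Delta(S_t,A_t)\ge 0,\qquad
N_T=\sum_{t<T}\big[m^*(X_t,W_t)-m(S_t,A_t,W_t)\big].
\]
The process $N$ is an $\mathcal F_t$-martingale with bounded increments.

\subsection{Proof of Lemma~\ref{lem:phase}}\label{app:phase}
\paragraph{Proof of Part 1.} Conditioning on the first noise value gives
\[
\E|D_{n+1}(x,x')|\ge q(w)\big(\E|D_n(f(x,w),f(x',w))|-C\big).
\]
The left side is bounded in $n$, hence so is the right side.

\paragraph{Proof of Part 2.} The two trajectories form a finite Markov chain on
$\mathcal S^2$. By \eqref{eq:step}, $|D_n(x,x')-M_n|\le C$ for a martingale $M$
with bounded increments. Here $\langle M\rangle_n$ is the sum, along the first
$n$ states of the pair chain, of
\[
v(x_1,x_2)=\E\big[(m^*(x_1,W_0)-m^*(x_2,W_0))^2\big].
\]
Suppose $v$ vanished on every recurrent class reachable from $(x,x')$. The
expected time in transient states is finite, so $\E M_n^2$ would be bounded,
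giving $x\sim x'$. Hence the pair chain enters, with positive probability, a
recurrent class on which $v$ is not identically zero. On that event
$\langle M\rangle_n/n$ converges to a positive constant, and (F2) gives the
second claim. Fatou's lemma gives $\E M_n^2\ge cn$ for large $n$. The first claim
follows from (F1) and the Paley--Zygmund inequality applied to $M_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:thmlower}
Fix $t$ and let $\mathcal G=\sigma(U,W_{0:t-1},Y_t)$. The event
$E_t=\{\tau=t+1\}$ belongs to $\mathcal G$. On $E_t$, the set
$\Post(\Phi_t;S_t,A_t,Y_t)$ meets two phases. Since $X_t\in\Phi_t$,
Lemma~\ref{lem:phase}, Part~1, provides $\mathcal G$-measurable values $w,w'$ in
the support of $q$ with
\[
\phi(S_t,A_t,w)=\phi(S_t,A_t,w')=Y_t,\qquad x:=f(X_t,w)\not\sim x':=f(X_t,w').
\]
Given $\mathcal G$ and $W_{t+1},W_{t+2},\dots$, each of the events $\{W_t=w\}$ and
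$\{W_t=w'\}$ has probability at least $q_{\min}$.

Let $\Reg_T(w)$ and $\Reg_T(w')$ be the regrets obtained by setting $W_t$ to $w$
or $w'$ while keeping the seed and all other noise values. The learner has the
same states, actions, and observations in both cases. Its reward can differ only
at time $t$. Therefore, for $T>t$,
\begin{equation}\label{eq:swap}
|\Reg_T(w)|+|\Reg_T(w')|\ge|\Reg_T(w)-\Reg_T(w')|\ge|D_{T-t-1}(x,x')|-C.
\end{equation}
Here $D$ is evaluated on the noise $W_{t+1},W_{t+2},\dots$, which is independent
of $\mathcal G$.

\paragraph{Proof of Part 1.} Let $t+1\le T/2$ and $T\ge C$. By
Lemma~\ref{lem:phase}, Part~2, the right side of \eqref{eq:swap} is at least
$2c\sqrt T$ with probability at least $c$ given $\mathcal G$. When this happens,
one of the two regrets has absolute value at least $c\sqrt T$. Thus
\[
\PR\big(E_t\cap\{|\Reg^\mu_T|\ge c\sqrt T\}\big)\ge c\,q_{\min}\PR(E_t).
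\]
Sum over the disjoint events $E_t$ with $t+1\le T/2$.

\paragraph{Proof of Part 2.} Divide \eqref{eq:swap} by $\sqrt{T\log\log T}$ and
take upper limits. By Lemma~\ref{lem:phase}, Part~2, with probability at least
$c$ given $\mathcal G$, the upper limit for one of $w,w'$ is at least $c$.
Conclude as in Part~1, summing over all $t$. \qed

\section{Proof of the Classification}\label{app:class}

\subsection{A Gap Lemma for Fully Observed Systems}
A \emph{cost system} has a finite state set and a finite nonempty set of actions
at each state. For each $\theta\in\Theta$ it has a transition kernel
$p_\theta(\cdot\mid z,b)$ and costs $\gamma_\theta(z,b)\in[0,1]$. A
\emph{controller} chooses actions using past states, past actions, and a private
seed. It sees neither $\theta$ nor the costs. Its \emph{continuation} after a
history is obtained by conditioning the seed on that history. This conditional
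law does not depend on $\theta$. For a controller $\nu$ and a nonempty set
$K\subseteq\Theta$, put
\[
L^\nu_T(z,K)=\sum_{\theta\in K}
\E^\nu_\theta\Big[\sum_{t<T}\gamma_\theta(Z_t,b_t)\Bigm|Z_0=z\Big],
\qquad L_T(z,K)=\inf_\nu L^\nu_T(z,K).
\]

\begin{lemma}\label{lem:gap}
In every cost system the following hold.
\begin{enumerate}
\item If $\liminf_TL_T(z,K)/T=0$, then $L_T(z,K)\le C\log T$ for all $T\ge2$.
\item If $\liminf_TL^\nu_T(z,K)/T=0$ for some $\nu$, then a single controller
$\nu'$ has $L^{\nu'}_T(z,K)\le C\log T$ for all $T\ge2$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of Part 1.}
Call $(z,K)$ \emph{good} if it satisfies the hypothesis, and \emph{bad}
otherwise. A good pair stays good when $K$ is replaced by a nonempty subset. There
are finitely many pairs, so there are $\kappa,C_0>0$ such that every bad pair
satisfies
\begin{equation}\label{eq:bad}
L_n(z,K)\ge\kappa n-C_0\qquad\text{for all }n\ge0.
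\end{equation}
Let $p_{\min}$ be the least positive transition probability, and let
$K[z,b,z']=\{\theta\in K:p_\theta(z'\mid z,b)>0\}$. Call $(z,b)$ \emph{neutral}
for $K$ if $p_\theta(\cdot\mid z,b)$ is the same for all $\theta\in K$, and
\emph{informative} otherwise. An informative $(z,b)$ is \emph{safe} if
$(z',K[z,b,z'])$ is good for every $z'$ with $K[z,b,z']\ne\emptyset$.

\emph{Step 1: the cost before an informative action is bounded.}
For each $K$, define an ordinary MDP $\mathcal M_K$. Neutral actions keep their
common kernel and cost $\sum_{\theta\in K}\gamma_\theta$. Informative actions cost
nothing and lead to one of two absorbing states. Safe actions lead to a state of
cost $0$, and unsafe actions lead to a state of cost $\kappa p_{\min}$ per step.
Let $\tilde L_T(z)$ be the optimal $T$-step cost in $\mathcal M_K$. We claim that
\begin{equation}\label{eq:aux}
L_T(z,K)\ge\tilde L_T(z)-C_0.
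\end{equation}
Take any controller. Until its first informative action, its history has the same
law under all $\theta\in K$ and is a run of $\mathcal M_K$. Suppose that action is
unsafe and is taken at time $t<T$. Then some successor $z'$ has a nonempty set
$K'$ of compatible models with $(z',K')$ bad. Given the history, the remaining
cost summed over $K$ is at least $p_{\min}L_{T-t-1}(z',K')$. By \eqref{eq:bad},
this is at least $\kappa p_{\min}(T-t-1)-C_0$. After a safe action the remaining
cost is nonnegative. Averaging proves \eqref{eq:aux}.

Let $\psi_K$ be the stationary policy that (F4) provides for $\mathcal M_K$. If
$(z,K)$ is good, then $\psi_K$ has average cost zero from $z$ by \eqref{eq:aux}.
Every recurrent state that it can reach therefore has cost zero. Hence its
expected total cost is finite, and it almost surely takes no unsafe action. We
have shown:
\begin{quote}
$(*)$ Let $(z,K)$ be good and $\theta\in K$. Following $\psi_K$ from $z$, up to
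and including its first informative action, has expected cost at most $C_1$ under
$\theta$. That action, if it occurs, is almost surely safe.
\end{quote}

\emph{Step 2: logarithmically many informative actions suffice.}
Fix $T\ge2$ and a good pair $(z,K)$. Let
$\lambda_t(\theta)=\prod_{u<t}p_\theta(Z_{u+1}\mid Z_u,b_u)$. Start with $K_0=K$,
play $b_t=\psi_{K_t}(Z_t)$, and update
\[
K_{t+1}=\Big\{\theta\in K_t:\lambda_{t+1}(\theta)\ge
T^{-1}\max_{\theta'\in K_t}\lambda_{t+1}(\theta')\Big\}.
\]
This set is never empty. A neutral action multiplies all surviving likelihoods by
the same factor, so it leaves the set unchanged.

Let $\theta\in K$ be the true model, and let $\zeta$ be the first time with
$\theta\notin K_\zeta$. Each ratio $\lambda_t(\theta')/\lambda_t(\theta)$ is a
nonnegative supermartingale. By (F3), $\PR_\theta(\zeta<\infty)\le|K|/T$. The
expected cost between times $\zeta$ and $T$ is thus at most $|K|$.

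Begin a new \emph{round} at time $0$ and after every informative action. For
$t<\zeta$ we have $\lambda_{t+1}(\theta)>0$ almost surely, so
$K_{t+1}\subseteq K_t[Z_t,b_t,Z_{t+1}]$. By $(*)$ and induction, every round that
begins before $\zeta$ begins at a good pair. Its conditional expected cost is at
most $C_1$.

The number of these rounds is at most $1+\sum_{\theta'\ne\theta}n(\theta')$. Here
$n(\theta')$ counts the times $t$ at which $\theta,\theta'\in K_t$ and their
kernels differ at $(Z_t,b_t)$. Choose $\beta\in(0,1)$ such that
$\sum_{z'}\sqrt{p(z')p'(z')}\le\beta$ for any two distinct rows $p,p'$ of the
kernels. Let $n_t$ count the times before $t$ at which the kernels of $\theta$ and
$\theta'$ differ. Then
\[
\beta^{-n_t}\sqrt{\lambda_t(\theta')/\lambda_t(\theta)}
\]
is a nonnegative supermartingale. While $\theta,\theta'\in K_t$, the square root
is at least $T^{-1/2}$. So (F3) gives
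$\PR_\theta(n(\theta')>i)\le\sqrt T\beta^i$ for all $i\ge0$. Hence
$\E_\theta\, n(\theta')\le C\log T$, which proves Part~1.

\paragraph{Proof of Part 2.}
Call $(z,K)$ \emph{very good} if it satisfies the hypothesis of Part~2. Call an
action $b$ \emph{admissible} at such a pair if $(z',K[z,b,z'])$ is very good
whenever $K[z,b,z']\ne\emptyset$.

Let $\nu$ witness that $(z,K)$ is very good. Let $h$ be a history of length $t$
that ends at $z_h$, and suppose that $K_h=\{\theta\in K:\PR^\nu_\theta(h)>0\}$ is
nonempty. The continuation $\nu_h$ satisfies
\[
L^\nu_T(z,K)\ge\min_{\theta\in K_h}\PR^\nu_\theta(h)\cdot L^{\nu_h}_{T-t}(z_h,K_h).
\]
So $(z_h,K_h)$ is very good, and $\nu$ almost surely uses only admissible actions.

Form a new cost system whose states are the very good pairs and whose actions are
the admissible ones. Under $\theta\in K$, the state $(z,K)$ moves to
$(z',K[z,b,z'])$ with $z'\sim p_\theta(\cdot\mid z,b)$, at cost
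$\gamma_\theta(z,b)$. Under $\theta\notin K$ let it stay put; this case will not
arise. The witnesses show that in the new system every state $(z,K)$, paired with
the set $K$, is good. By Part~1, from each such state some controller has summed
cost at most $C\log n$ over $n$ steps.

Run these controllers in consecutive epochs of lengths $2^{2^i}$, $i=0,1,\dots$.
The true model always remains in the second coordinate of the state. If epoch
$i\ge1$ begins before time $T$, then $2^{2^{i-1}}\le T$. The total cost up to time
$T$ is therefore at most $C\log T$. \qed

\subsection{Reduction to a Fully Observed System}
Call $(x,s,a)$ \emph{matched} in model $\theta$ if $\Delta(s,a)=0$ and
$m(s,a,w)=m^*(x,w)$ whenever $q_\theta(w)>0$. Let $I_t$ be the indicator that
$(X_t,S_t,A_t)$ is not matched. At such a time, either $\Delta(S_t,A_t)$ or the
conditional variance of $N_{t+1}-N_t$ is at least $c$. Hence
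\begin{equation}\label{eq:unmatched}
\E_\theta\sum_{t<T}I_t\le C\big(\E_\theta G_T+\E_\theta N_T^2\big).
\end{equation}

The learner cannot evaluate $I_t$, because $X_t$ is hidden. We let it keep a set
of candidates for $X_t$, and allow it to replace that set by any single state of
the same phase at unit cost. Formally, the \emph{tracking system} is the following
cost system.
\begin{itemize}
\item A state consists of $s\in\mathcal S$, the last observation, and an entry
$B^\theta$ for each $\theta\in\Theta$. Each entry is either a nonempty subset of a
phase of $\theta$ or the symbol $\bot$. The initial state $z_0$ has $s=s_0$, a
dummy observation, and $B^\theta=\{s_0\}$.
\item An action consists of $a\in\mathcal A$ and a choice $\tilde B^\theta$ for
each $\theta$. Either $\tilde B^\theta=B^\theta$, or $B^\theta\ne\bot$ and
$\tilde B^\theta$ is a singleton in the phase containing $B^\theta$.
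\item The observation $y$ and the next value of $s$ are generated by the true
model. Each entry becomes $\Post_\theta(\tilde B^\theta;s,a,y)$ if this is a
nonempty subset of a phase, and $\bot$ otherwise. The value $\bot$ is absorbing.
\item The cost $\gamma_\theta$ is $0$ if $\tilde B^\theta=B^\theta\ne\bot$ and
$(x,s,a)$ is matched in $\theta$ for every $x\in B^\theta$. Otherwise it is $1$.
\end{itemize}
Every controller of this system defines a learner, since the entries can be
computed from actions and observations. By Lemma~\ref{lem:phase}, Part~1, the
images under $\Post_\theta$ of a phase and of any nonempty subset of it meet the
same phases. By induction, $B^\theta_t\subseteq\Phi_t$ for $t<\tau_\theta$, and
$B^\theta_t=\bot$ for $t\ge\tau_\theta$. The next two lemmas compare tracking cost
and regret in both directions.

\begin{lemma}\label{lem:upper}
For every controller of the tracking system, the associated learner $\mu$
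satisfies, for all $\theta$ and $T$,
\[
\E_\theta|\Reg^\mu_T|\le C+C\,\E_\theta\sum_{t<T}\gamma_\theta(Z_t,b_t).
\]
\end{lemma}
\begin{proof}
Fix $\theta$. Define a copy of the benchmark that jumps whenever the entry is
replaced. Let $\hat X_0=s_0$. Let $\tilde X_t$ be the element of $\tilde B_t$ if
$\tilde B_t\ne B_t$, and let $\tilde X_t=\hat X_t$ otherwise. Put
$\hat X_{t+1}=f(\tilde X_t,W_t)$. Then $\hat X_t\in B_t$ for $t<\tau$, and
$\hat X_t\sim\tilde X_t$ for all $t$. Both variables are $\mathcal F_t$-measurable.

Let $\Lambda_t(x)$ be the sum of $m^*$ over times $t,\dots,T-1$ along the
trajectory of $\pi$ that is at $x$ at time $t$. Then $\Lambda_T=0$ and
$\Lambda_t(\tilde X_t)=m^*(\tilde X_t,W_t)+\Lambda_{t+1}(\hat X_{t+1})$. Since
$\Lambda_0(s_0)=\sum_{t<T}m^*(X_t,W_t)$, telescoping gives
\[
G_T+N_T=\sum_{t<T}\Big[\Lambda_t(\hat X_t)-\Lambda_t(\tilde X_t)
+m^*(\tilde X_t,W_t)-m(S_t,A_t,W_t)+\Delta(S_t,A_t)\Big].
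\]
The $t$-th summand vanishes almost surely when the cost at time $t$ is zero, and
this event belongs to $\mathcal F_t$. By \eqref{eq:step},
$\Lambda_t(x)-\Lambda_t(x')$ is within $C$ of $D_{T-t}(x,x')$, evaluated on noise
independent of $\mathcal F_t$. As $\hat X_t\sim\tilde X_t$, the absolute value of
each summand has conditional expectation at most $C$ given $\mathcal F_t$. Now
apply \eqref{eq:decomp}.
\end{proof}

\begin{lemma}\label{lem:simulate}
Let $\mu$ be a learner, and let $0\le n'<n$ and $\ell\ge1$ be integers. A
controller that plays the actions of $\mu$ can choose the entries on $[n',n)$ so
that, whatever its earlier choices of entries, for all $\theta$,
\[
\E_\theta\sum_{n'\le t<n}\gamma_\theta(Z_t,b_t)\le
1+\frac n\ell+n\,\PR_\theta(\tau_\theta\le n)
+|\mathcal S|\,q_{\min}^{-\ell}\,\E_\theta\sum_{t<n}I_t .
\]
\end{lemma}
\begin{proof}
The event that $H_t$ takes a given value is the intersection of a condition on $U$
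and a condition on $W_{0:t-1}$. So $A_t$ and $X_t$ are conditionally independent
given $H_t$. The posterior $\xi^\theta_t(x)=\PR_\theta(X_t=x\mid H_t)$ therefore
obeys
\begin{equation}\label{eq:bayes}
\xi^\theta_{t+1}(x')=
\frac{\sum_{x,w}\xi^\theta_t(x)\,q_\theta(w)\,
\one\{f_\theta(x,w)=x',\ \phi(S_t,A_t,w)=Y_t\}}
{\sum_wq_\theta(w)\,\one\{\phi(S_t,A_t,w)=Y_t\}}.
\end{equation}
Before $\tau_\theta$ this recursion is well defined whichever model is true, and
$\xi^\theta_t$ is supported in $\Phi_t$.

At the times $n',n'+\ell,n'+2\ell,\dots$, replace each entry $B^\theta\ne\bot$ by
a maximizer of $\xi^\theta_t$. Make no other replacements. The maximizer has mass
at least $1/|\mathcal S|$. The denominator in \eqref{eq:bayes} is at most one, so
$i$ steps later every element of the entry has mass at least
$q_{\min}^i/|\mathcal S|$.

The replacement times contribute at most $1+n/\ell$ to the cost. The times
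$t\ge\tau_\theta$ contribute at most $n\PR_\theta(\tau_\theta\le n)$. At any other
time with cost $1$, some $x\in B^\theta_t$ is not matched with $(S_t,A_t)$. At
such a time $\E_\theta[I_t\mid H_t,A_t]\ge q_{\min}^\ell/|\mathcal S|$, which gives
the last term.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}}
\paragraph{The gap between $\sqrt T$ and $T$.}
Consider the cost system whose state is $S_t$ together with the last observation,
and whose cost in model $\theta$ is $\one\{\Delta(s,a)>0\}$. Its expected total
cost is within constant factors of $\E_\theta G_T$. Apply Lemma~\ref{lem:gap},
Part~1, to its initial state with $K=\Theta$. If the hypothesis fails, then
\eqref{eq:decomp} shows that the minimax expected regret is at least $cT-C$. As
$|\Reg^\mu_T|\le CT$, this is Case~3 of Theorem~\ref{thm:known}. Otherwise, for
each $T\ge2$ some learner has $\max_\theta\E_\theta G_T\le C\log T$. By
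\eqref{eq:decomp} and (F1), this learner satisfies
\[
\max_\theta\E_\theta\Reg^\mu_T\le C\log T,\qquad
\max_\theta\E_\theta|\Reg^\mu_T|\le C\sqrt T.
\]
Part~2 of the lemma gives the same alternative for a single learner, as
Theorem~\ref{thm:unknown} requires.

\paragraph{The gap between $\log T$ and $\sqrt T$.}
It remains to show that Case~1 holds whenever \eqref{eq:barrier} fails. Failure
means that there are $T_j\to\infty$, $\varepsilon_j\to0$, and learners $\mu_j$ with
\[
\max_\theta\PR_\theta\big(\Reg^{\mu_j}_{T_j}\ge\varepsilon_j\sqrt{T_j}\big)
\le\varepsilon_j.
\]
In Theorem~\ref{thm:unknown} all the $\mu_j$ are equal. Fix $\theta$ and suppress
$j$. Since $G_T\ge0$, \eqref{eq:decomp} gives $N_T\le\Reg^\mu_T+C$. By the
Cauchy--Schwarz inequality and (F1),
\[
\E|N_T|=2\,\E N_T^+\le
2\Big(\varepsilon\sqrt T+C+\sqrt{\varepsilon\,\E N_T^2}\Big)=o(\sqrt T).
\]
H\"older's inequality and (F1) then give
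\[
\E N_T^2\le(\E|N_T|)^{2/3}(\E N_T^4)^{1/3}=o(T).
\]
Outside an event of probability at most $\varepsilon$ we have
$G_T\le\varepsilon\sqrt T+|N_T|+C$, and $G_T\le CT$ always. So $\E G_T=o(T)$, and
\eqref{eq:unmatched} yields $\E\sum_{t<T}I_t=o(T)$. Moreover
$\Reg^\mu_T\ge N_T-C$, so $\Reg^\mu_T/\sqrt T\to0$ in probability.
Theorem~\ref{thm:lower} then yields $\PR(\tau\le T/2)\to0$.

Put $n_j=\lfloor T_j/2\rfloor$. Choose $\ell_j\to\infty$ so slowly that, under
$\mu_j$,
\[
q_{\min}^{-\ell_j}\max_\theta\E_\theta\sum_{t<T_j}I_t=o(T_j).
\]
Lemma~\ref{lem:simulate} with $n'=0$ shows that $L_{n_j}(z_0,\Theta)=o(n_j)$ in the
tracking system. Lemma~\ref{lem:gap}, Part~1, and Lemma~\ref{lem:upper} give
$\rho_T=O(\log T)$.

If all the $\mu_j$ are equal, pass to a subsequence with $n_{j-1}=o(n_j)$. Apply
Lemma~\ref{lem:simulate} on each interval $[n_{j-1},n_j)$ with $\ell=\ell_j$. This
defines one controller $\nu$ with $L^\nu_{n_j}(z_0,\Theta)=o(n_j)$.
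Lemma~\ref{lem:gap}, Part~2, and Lemma~\ref{lem:upper} give Case~1 of
Theorem~\ref{thm:unknown}. In each theorem the three cases have incompatible
growth rates, so exactly one holds. \qed

\begin{remark}\label{rem:decide}
Step~2 in the proof of Lemma~\ref{lem:gap} uses only two properties of the
collection of good pairs. It is closed under shrinking $K$, and each member has
optimal average cost zero in $\mathcal M_K$, with safety defined relative to the
collection. The good pairs are thus the largest collection with both properties.
They are found by starting from all pairs and repeatedly deleting violators. The
phases can be read off from the recurrent classes in App.~\ref{app:phase}. For
rational data $(q_\theta,r,J_\theta,V_\theta)$, the case that holds in
Theorem~\ref{thm:known} is therefore decidable.
\end{remark}

\section{Proof of Theorem~\ref{thm:inventory}}\label{app:examples}

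\subsection{Preliminary Results}
Let $g(k)$ be the expected reward when the stock after ordering is $k$, and let
$Q(k)=g(k)+\E V((k-W_0)^+)$. The following values, indexed by $0,1,2,3$, solve
\eqref{eq:aroe}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
 & g & J & V & Q\\\hline
\hi & (0,5,8,7) & \frac{15}2 & (0,-2,0,-2) & (0,\frac92,\frac{15}2,\frac{11}2)\\
\lo & (0,3,4,3) & \frac{11}3 & (0,-\frac43,0,-2) & (0,\frac73,\frac{11}3,\frac53)
\end{array}
\]
Thus $\pi_\hi$ orders when $s\le1$, and $\pi_\lo$ orders only when $s=0$. Let
$\sigma$ be the first time at which the learner has $k\le1$. This is its first
departure from $\pi_\hi$, and it is an $\mathcal F_t$-stopping time.

\emph{Departing from $\pi_\hi$ loses the phase.} Under $\pi_\hi$ we have
$k=2+(s\bmod2)$, and no sale is lost. Two states of opposite parity therefore keep
opposite parity. The value of $r+V_\hi(F)$ at $k=2$ minus its value at $k=3$
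equals $3$ for even demand and $-1$ for odd demand. So the function $v$ of
App.~\ref{app:phase} is positive on all pairs of opposite parity. By the argument
there, such states lie in different phases. When $k\le1$, the demands $1$ and $2$
give the same observation but leave the benchmark with opposite parities. They
have total probability $\frac34$. Hence
\begin{equation}\label{eq:loss}
\PR_\hi(\tau_\hi\le n)\ge\tfrac34\,\PR_\hi(\sigma<n).
\end{equation}

\emph{Following $\pi_\hi$ is costly under low demand.} In model $\lo$, the policy
$\pi_\hi$ satisfies its evaluation equation with average reward $\frac72$ and
value function $(0,-2,0,-2)$. Let $\eta$ be a bounded stopping time before which
the learner follows $\pi_\hi$. By optional stopping, its expected reward up to
time $\eta$ is $\frac72\E_\lo\eta+O(1)$. By \eqref{eq:step}, the same reward is
$\frac{11}3\E_\lo\eta-\E_\lo G_\eta+O(1)$. Therefore
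\begin{equation}\label{eq:sixth}
\E_\lo G_\eta=\tfrac16\,\E_\lo\eta+O(1).
\end{equation}

\subsection{Proof of Part 1}
Let the \emph{greedy learner} play the optimal policy of a model with the largest
likelihood $\lambda_t$ of the observations. Both optimal policies keep $k\ge1$, so
the law of the observation differs between the models at every step. For some
$\beta<1$, the wrong model $\theta'$ is chosen at time $t$ with probability at most
$\E_\theta\sqrt{\lambda_t(\theta')/\lambda_t(\theta)}\le\beta^t$. Hence
$\E_\theta G_T\le C$ from every initial state, and \eqref{eq:decomp} gives the
claim.

\subsection{Proof of Part 2}
The two demand laws have the same support. If $\PR_\hi(\sigma<\infty)=0$, then also
$\PR_\lo(\sigma<\infty)=0$, and \eqref{eq:sixth} gives
$\E_\lo\Reg^\mu_T=T/6+O(1)$. So the hypothesis forces $\PR_\hi(\sigma<n)>0$ for some
$n$. Apply \eqref{eq:loss} and Theorem~\ref{thm:lower}.

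\subsection{Proof of Part 3}
Both bounds use the sequential testing method of \citet{Wald}. Let $\Gamma_t$ be
the number of demands equal to $0$ minus the number equal to $2$ before time $t$.
On $\mathcal F_t$ we have $d\PR_\lo/d\PR_\hi=2^{\Gamma_t}$. Under $\lo$ the walk
$\Gamma$ has drift $\frac14$.

\emph{Lower bound.} It suffices to consider learners with
$\max_\theta\E_\theta|\Reg^\mu_T|\le\log_2T$. Put $n=\lfloor T/2\rfloor$ and
$\eta=\min\{\sigma,n\}$. Theorem~\ref{thm:lower} and \eqref{eq:loss} give
$\PR_\hi(\sigma<n)\le CT^{-1/2}\log T$. By \eqref{eq:sixth} and \eqref{eq:decomp},
\begin{equation}\label{eq:eta}
\E_\lo\eta\le6\,\E_\lo\Reg^\mu_T+C.
\end{equation}
In particular, $\PR_\lo(\sigma<n)=1-o(1)$ by Markov's inequality. The relative
entropy of $\PR_\lo$ with respect to $\PR_\hi$ on $\mathcal F_\eta$, in bits, is
$\E_\lo\Gamma_\eta=\frac14\E_\lo\eta$. The data processing inequality for the event
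$\{\sigma<n\}$ gives
\[
\tfrac14\,\E_\lo\eta\ge\PR_\lo(\sigma<n)\log_2\frac1{\PR_\hi(\sigma<n)}-1
\ge\big(\tfrac12-o(1)\big)\log_2T.
\]
With \eqref{eq:eta}, this yields $\E_\lo\Reg^\mu_T\ge(\frac13-o(1))\log_2T$.

\emph{Upper bound.} Let $d=\lceil\frac12\log_2T\rceil$. Follow $\pi_\hi$, which
reveals every demand, until the first time $\eta_d$ at which $\Gamma$ equals $d$.
Then start the greedy learner afresh.

Under $\hi$, the process $2^{\Gamma_t}$ is a martingale, so
$\PR_\hi(\eta_d<\infty)\le T^{-1/2}$ by (F3). Up to time $\eta_d$ the learner
coincides with the benchmark. Given $\eta_d<T$, its mean absolute regret is at
most $C\sqrt T$ by Part~1, \eqref{eq:decomp}, and (F1). Thus
$\E_\hi|\Reg^\mu_T|\le C$.

Under $\lo$ we have $\E_\lo\eta_d=4d$. By \eqref{eq:sixth} and Part~1,
$\E_\lo G_T\le\frac23d+C$. Every departure from $\pi_\lo$ at a state $s\le1$ has
$\Delta\ge\frac23$, so the expected number of departures is $O(d)$. Two consecutive
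demands equal to $2$ send every state to $0$ under $\pi_\lo$. An increment of $N$
can therefore be nonzero only between a departure and the end of the next such
pair of demands. This wait has bounded conditional mean, so $\E_\lo N_T^2=O(d)$.
By \eqref{eq:decomp},
\[
\E_\lo|\Reg^\mu_T|\le\tfrac23d+O(\sqrt d)=\big(\tfrac13+o(1)\big)\log_2T.
\]
This matches the lower bound. \qed

\end{document}
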